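\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Sharp gain bounds for hybrid systems with state jumps\\ with application to tracking through low-velocity impacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much feedback gain is needed to track, locally, a trajectory with state jumps when the error is measured from extended ante- and post-event references. We consider periodic references with one non-plastic impact per period, at a small approach velocity $\nu$. We assume a controllable linearization, a nondegenerate grazing limit, and a fixed relative degree $r\ge2$ from the input to the gap.

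Saccon, van de Wouw, and Nijmeijer conjectured that their Riccati equation with jumps lowers the gain before an impact. We show that this gain instead has a peak of order $\nu^{-2r/(2r-1)}$ just before the impact. We then construct a nearly optimal gain of order $\log(1/\nu)$ that has the same guaranteed gain margin and vanishes before the impact. The main result covers all periodic state feedback gains. The least peak gain that tolerates a constant relative error $\delta\le1/2$ in the loop gain is, up to constant factors,
\[
1+\frac{\log(1/\nu)}{\log(1/\delta)} .
\]
\end{abstract}

\section{Introduction}

In a hybrid system with state-triggered jumps, the plant and the reference generally jump at different times. Saccon, van de Wouw, and Nijmeijer \cite{SWN} handled this mismatch by extending each arc of the reference beyond its event times and comparing the state with the arc of the current mode. To first order, this error obeys a linear system that jumps at the nominal times. The associated feedback law is now called reference spreading. Stability of the linear system was shown in \cite{RBWSN} to imply local tracking.

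In \cite{SWN}, the feedback gain is computed from a linear quadratic regulator (LQR) problem whose Riccati equation has jumps (see also \cite{Man}). The effect of these jumps on the gain is left open there, with the conjecture that they reduce the gain before the impact. Later work records that the optimal schedule is discontinuous \cite{KPZJ}, and removes feedback near impacts by other means \cite{YP}.

The question is most pressing for gentle impacts, because the jump gain of the linearization contains the reciprocal of the approach velocity $\nu$. This reflects the square-root singularity of grazing motion \cite{Nor}. The effect of the singular term is known to cancel at resonant parameter values \cite{Iva,KBG,SG}, and suitably tuned feedback can stabilize grazing and near-grazing orbits \cite{DJ,DS,YJWW}. Those results give conditions for stability. As far as we know, they do not determine how much gain is needed if stability must survive an error in the loop gain, which is the classical guarantee of LQR \cite{AM}.

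We answer both questions for periodic references with one impact per period, under Assumption~\ref{ass} below. There, $r$ is the relative degree from the input to the gap, and $r=2$ for a directly actuated contact.
\begin{itemize}
\item The Riccati gain is bounded after the impact, but has a peak of order $\nu^{-2r/(2r-1)}$ before it. For $r=2$ this is $\nu^{-4/3}$. The conjecture therefore fails for all small $\nu$, whatever fixed positive definite weights are used (Proposition~\ref{prop:peak}).
\item This peak is exponentially larger than necessary. An explicit gain of order $\log(1/\nu)$ has nearly the same cost, keeps the gain margin $[1/2,\infty)$, and is zero just before the impact (Proposition~\ref{prop:log}).
\item The logarithm cannot be improved. We find the least gain for every margin $\delta\in(0,1/2]$, up to constants independent of $\nu$ and $\delta$ (Theorem~\ref{thm:main}). In particular, a sufficiently large fixed gain budget $\kappa$ stabilizes arbitrarily gentle impacts, but its best margin is $\nu^{\Theta(1/\kappa)}$.
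\end{itemize}
All results are local. They concern initial errors and a constant unknown factor in the feedback loop. Disturbances and other model errors are not considered.

Section~\ref{sec:model} introduces the references and their linearization. Section~\ref{sec:lqr} analyzes the Riccati gain and its replacement. Section~\ref{sec:main} proves the matching bounds, and Section~\ref{sec:end} concludes.

\section{Sensitivity at a low-velocity impact}\label{sec:model}

Consider a system with state $x\in\R^n$ that follows $\dot x=f(x,u,t)$ while $g(x,t)>0$, and jumps to $x+\Delta(x,t)$ on reaching $g=0$. The maps $f$, $g$, and $\Delta$ are smooth and $T$-periodic in $t$. Let $(\alpha,\mu)$ be a $T$-periodic state-input trajectory with smooth $\mu$, transversal events at the times $kT$, and $g>0$ in between. Let $\bar\alpha^k$ be its arc on $[kT,(k+1)T]$, extended slightly in both directions by integrating $f$ with input $\mu$. The feedback law of \cite{SWN} is
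\begin{equation}\label{eq:law}
u=\mu(t)+\theta K(t)\big(\bar\alpha^k(t)-x\big)\qquad\text{after $k$ events}.
\end{equation}
We have inserted an unknown constant loop gain $\theta$, nominally equal to one. A \emph{gain} is any bounded, piecewise continuous, $T$-periodic matrix $K$. We write
\[
\|K\|_\infty=\sup_t\|K(t)\|,\qquad \|K\|_1=\int_0^T\|K(t)\|\,dt .
\]

Let $A(t)$ and $B(t)$ be the derivatives of $f$ in $x$ and $u$ along the reference. The linearization obtained in \cite[Proposition II.1]{SWN} is
\begin{equation}\label{eq:lin}
\dot z=A(t)z+B(t)v,\qquad z(kT^+)=Jz(kT^-),
\end{equation}
where
\[
J=I+D_1\Delta^-+\frac{f^+-f^--\dot\Delta^-}{\dot g^-}\,D_1g^- .
\]
The superscripts indicate values before and after the event. Dots denote total derivatives along the reference, and $D_1$ is the derivative in $x$. Set
\[
c=\frac{(D_1g^-)^\top}{|D_1g^-|},\qquad \nu=-\frac{\dot g^-}{|D_1g^-|},\qquad
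E=I+D_1\Delta^-,\qquad d=f^-+\dot\Delta^--f^+ .
\]
Then $|c|=1$, $\nu>0$, and
\begin{equation}\label{eq:J}
J=E+\nu^{-1}dc^\top .
\end{equation}

We study a family of such systems and references, indexed by $\nu$, with $T$ fixed. Let $\Psi(t,s)$ be the transition matrix of $\dot z=Az$ on $[0,T]$, and put $\Psi=\Psi(T,0)$.

\begin{assumption}\label{ass}
The data $c,d,E$ are continuous in $\nu\in[0,\nu_0]$, and $A,B$ are continuous in $(t,\nu)\in[0,T]\times[0,\nu_0]$. Moreover:
\begin{enumerate}
\item[(a)] $c^\top J=-e_0c^\top$ for $\nu>0$, with a constant $e_0\in(0,1]$.
\item[(b)] At $\nu=0$, the pair $(A,B)$ is controllable on every subinterval of $[0,T]$.
\item[(c)] At $\nu=0$, $c^\top\Psi d\neq0$.
\item[(d)] For an integer $r\ge2$ and a nonzero vector $\gamma$ depending continuously on $\nu\in[0,\nu_0]$,
\[
B(T-s)^\top\Psi(T,T-s)^\top c=s^{r-1}\gamma+O(s^r)\quad\text{uniformly in }\nu .
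\]
\end{enumerate}
The reference leaves the guard transversally, that is, $\dot g^+>0$ for $\nu>0$.
\end{assumption}

Condition (a) holds for a mechanical system with a position constraint and Newton's law $\dot g^+=-e_0\dot g^-$. Indeed, positions do not jump, so $c^\top E=c^\top$ and $c^\top d=-(1+e_0)\nu$. Condition (c) excludes the resonances mentioned in the introduction. Condition (d) holds with $r=2$ when the input acts directly on the acceleration of the gap.

\medskip
\noindent{\bf Example.} Let $T=2\pi$ and $\mu=0$. Consider a mass with position $x_1\ge0$, velocity $x_2$, and restitution coefficient $e_0$:
\[
\ddot x_1=a(t)+u,\qquad a(t)=\cos t+\nu\Big(\frac{1-e_0}{2}\sin t-\frac{1+e_0}{2\pi}\Big).
\]
For small $\nu$, it has the periodic motion
\[
x_1(t)=1-\cos t+\nu\Big(\frac{1+e_0}{4\pi}\,t(2\pi-t)-\frac{1-e_0}{2}\sin t\Big),\qquad 0\le t\le2\pi ,
\]
with approach velocity $\nu$. Here $c=(1,0)^\top$, $d=-(1+e_0)(\nu,a(0))^\top$, and
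\begin{equation}\label{eq:Jex}
J=-\begin{pmatrix}e_0&0\\(1+e_0)a(0)/\nu&e_0\end{pmatrix}.
\end{equation}
Assumption~\ref{ass} holds with $r=2$, $\gamma=1$, and $c^\top\Psi d=-2\pi(1+e_0)$ at $\nu=0$. \hfill$\Box$

\medskip
We say that $K$ \emph{stabilizes at $\theta$} if \eqref{eq:law} gives local exponential tracking. This means that there are $M,\lambda>0$ such that every solution starting sufficiently close to $\alpha(T/2)$ at time $T/2$ satisfies
\[
|x(t)-\bar\alpha^{k(t)}(t)|\le Me^{-\lambda t}\,|x(T/2)-\alpha(T/2)| ,
\]
where $k(t)$ counts its events. The constants and the neighborhood may depend on $\nu$, $K$, and $\theta$.

Let $\Phi_\theta$ be the transition matrix of $\dot z=(A-\theta BK)z$ over $[0,T]$. A matrix is \emph{Schur} if its eigenvalues have modulus less than one. The following is the periodic case of the linearization principle of \cite{SWN,RBWSN}, together with its elementary converse.

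\begin{lemma}\label{lem:lin}
A gain $K$ stabilizes at $\theta$ if and only if $J\Phi_\theta$ is Schur.
\end{lemma}

\begin{proof}
Fix $\nu,K,\theta$, and start at $T/2$ with a small error $z_0$. By transversality, exactly one event occurs before $3T/2$, at a time $T+O(|z_0|)$. On each extended arc, the error and its time derivative are $O(|z_0|)$, and the error obeys the linearized equation up to $O(|z_0|^2)$. The expansion at the event in \cite{SWN} therefore holds with remainder $O(|z_0|^2)$. A discontinuity of $K$ at $T$ does not affect it, because $K$ multiplies an $O(|z_0|)$ error during the $O(|z_0|)$ mismatch in event times.

Thus the period map is differentiable at the reference, and its derivative is similar to $J\Phi_\theta$. If this matrix is Schur, the period map contracts small errors in a suitable norm. Conversely, differentiating the $j$th iterate of the period map shows that exponential tracking forces $\|(J\Phi_\theta)^j\|$ to decay exponentially.
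\end{proof}

From now on, Assumption~\ref{ass} is in force, $\nu$ is sufficiently small, and
\[
L=\log(1/\nu)\ge1 .
\]
The letter $C$ and the constants in $O(\cdot)$ depend only on the family and, where relevant, on the LQR weights. The value of $C$ may change from line to line.

\section{The optimal gain before the impact}\label{sec:lqr}

Fix positive definite matrices $Q$ and $R$, and minimize $\int(z^\top Qz+v^\top Rv)\,dt$ over the infinite horizon subject to \eqref{eq:lin}. By (b), the value $V(t,z)=z^\top P(t)z$ is finite. It is $T$-periodic, and dynamic programming gives the Riccati equation with jumps of \cite{SWN}:
\[
-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q,\qquad P(T^-)=J^\top P^+J,\qquad P^+=P(0^+).
\]
The optimal gain is $K^*=R^{-1}B^\top P$. We have
\begin{equation}\label{eq:Pbound}
C^{-1}I\le P(t)\le CI,\qquad 0<t\le T/2 .
\end{equation}
For the upper bound, steer the state to zero on $[T/2,3T/4]$. For the lower bound, keep only the cost accrued before $3T/4$. Neither argument involves $J$. In particular, $K^*$ is bounded on $(0,T/2]$ uniformly in $\nu$.

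Define
\[
\sigma=d^\top P^+d,\qquad \rho=\gamma^\top R^{-1}\gamma,\qquad
\ell=\Big(\frac{(2r-1)\nu^2}{\sigma\rho}\Big)^{1/(2r-1)} .
\]
By (c), (d), and \eqref{eq:Pbound}, both $\sigma$ and $\rho$ lie between $C^{-1}$ and $C$.

\begin{proposition}\label{prop:peak}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:Kbound}
\|K^*(T-s)\|\le C(\ell+s)^{-r},\qquad 0<s<T .
\end{equation}
As $\nu\to0$, uniformly in $s\in(0,T)$,
\begin{equation}\label{eq:profile}
K^*(T-s)=\frac{(2r-1)s^{r-1}}{\ell^{2r-1}+s^{2r-1}}\;\frac{R^{-1}\gamma\,c^\top}{\rho}+o(\ell^{-r}).
\end{equation}
Hence $\|K^*\|_\infty$ has exact order $\nu^{-2r/(2r-1)}$.
\end{proposition}

\begin{proof}
Completing the square with \eqref{eq:J} gives
\begin{equation}\label{eq:square}
P(T^-)=\hat P_T+\frac{\sigma}{\nu^2}\,\hat c\hat c^\top,
\end{equation}
where
\[
\hat c=c+\frac{\nu}{\sigma}E^\top P^+d,\qquad
\hat P_T=E^\top\Big(P^+-\frac{P^+dd^\top P^+}{\sigma}\Big)E\ge0 .
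\]
Let $\hat P$ solve the Riccati differential equation on $[0,T]$ with terminal value $\hat P_T$. It is bounded uniformly in $\nu$. Define $\pi$, $y$, and $\omega$ by
\[
\dot\pi=-(A-BR^{-1}B^\top\hat P)^\top\pi,\quad \pi(T)=\hat c,\qquad
y=B^\top\pi,\qquad \omega(t)=\frac{\nu^2}{\sigma}+\int_t^Ty^\top R^{-1}y .
\]
Substitution shows that $\hat P+\pi\pi^\top/\omega$ solves the Riccati equation with terminal value \eqref{eq:square}. It therefore equals $P$, and
\begin{equation}\label{eq:Kexact}
K^*=R^{-1}B^\top\hat P+R^{-1}y\pi^\top/\omega .
\end{equation}

Variation of constants gives
\[
\pi(t)=\Psi(T,t)^\top\hat c-\int_t^T\Psi(t',t)^\top(\hat PBR^{-1}y)(t')\,dt' .
\]
Multiply by $B(t)^\top$, and use (d) and $\hat c=c+O(\nu)$. Gronwall's inequality first yields $|y(T-s)|\le C(s^{r-1}+\nu)$. Inserting this into the integral gives
\[
y(T-s)=s^{r-1}\gamma+O(s^r+\nu).
\]
Consequently,
\begin{align*}
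\omega(T-s)&=\frac{\rho}{2r-1}\big(\ell^{2r-1}+s^{2r-1}\big)+O(s^{2r}+\nu s^r+\nu^2s)\\
&=\frac{\rho}{2r-1}\big(\ell^{2r-1}+s^{2r-1}\big)\big(1+O(\sqrt s)\big),
\end{align*}
where we used $2\nu s^r\le\sqrt s\,(\nu^2+s^{2r-1})$.

Since $\omega(T-s)$ is nondecreasing in $s$, it is at least $C^{-1}(\ell+s)^{2r-1}$ on all of $(0,T]$. Also $\nu=O(\ell^{r-1/2})$, so $|y(T-s)|\le C(\ell+s)^{r-1}$. Now \eqref{eq:Kexact} gives \eqref{eq:Kbound}.

The same expansions, with $\pi(T-s)=c+O(s+\nu)$, give \eqref{eq:profile} for $s\le X\ell$ and any fixed $X$. For $s>X\ell$, both $K^*$ and the main term of \eqref{eq:profile} are at most $CX^{-r}\ell^{-r}$ in norm. Letting $X\to\infty$ proves uniformity.
\end{proof}

\noindent{\bf Remark.} The proof uses the post-event problem only through the bounds on $P^+$. It therefore applies also to the finite-horizon problem with one jump in \cite{SWN}. For $r=2$, the profile $3s/(\ell^3+s^3)$ is that of the classical intercept problem with a large penalty on the miss distance \cite{BH}. Here the penalty is created by the jump, as \eqref{eq:square} shows. \hfill$\Box$

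\medskip
In the example, one can see which part of the conjecture is correct. By \eqref{eq:Jex}, $JB=-e_0B$, so $K^*(T^-)=-e_0K^*(T^+)J$. In components,
\[
K_1^-=e_0^2K_1^++\frac{e_0(1+e_0)a(0)}{\nu}K_2^+,\qquad K_2^-=e_0^2K_2^+ .
\]
At the event, the velocity gain is indeed smaller by the factor $e_0^2$. The position gain is of order $1/\nu$ there, and of order $\nu^{-4/3}$ slightly earlier.

We now remove the peak by cancelling the predicted value of $\hat c^\top z(T^-)$ a little ahead of the impact. For small $h>0$, put
\[
\pi_0(t)=\Psi(T,t)^\top\hat c,\qquad y_0=B^\top\pi_0,\qquad
k(t)=\frac{1}{\max\{T-3h/2-t,\;h/(4L)\}},
\]
and define
\begin{equation}\label{eq:Kh}
K^h(t)=\begin{cases}
K^*(t),&0\le t<T-2h,\\
k(t)\,y_0(t)\pi_0(t)^\top/|y_0(t)|^2,&T-2h\le t<T-h,\\
0,&T-h\le t<T .
\end{cases}
\end{equation}

\begin{proposition}\label{prop:log}
Under Assumption~\ref{ass}, the following hold for all sufficiently small $h$ and all $\nu\le h^r$.
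\begin{enumerate}
\item[(i)] $\|K^h\|_\infty\le Ch^{-r}\log(1/\nu)$.
\item[(ii)] $K^h$ stabilizes at every $\theta\ge1/2$.
\item[(iii)] For every initial state $z(0^+)=z_0$ of \eqref{eq:lin}, the cost of $v=-K^hz$ is at most $(1+C\sqrt h)$ times the optimal cost $z_0^\top P^+z_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $t_h=T-2h$. By (d) and $\nu\le h^r$,
\begin{equation}\label{eq:y0}
|y_0|\le Ch^{r-1}\ \text{ on }[t_h,T],\qquad |y_0|\ge C^{-1}h^{r-1}\ \text{ on }[t_h,T-h].
\end{equation}
Together with \eqref{eq:Kbound}, this proves (i).

For (ii), follow a solution of \eqref{eq:lin} with $v=-\theta K^hz$. Let $V_0$, $V_h$, and $V_1$ be the values of $V$ along it at $0^+$, $t_h$, and $T^+$. Before $t_h$, the usual LQR identity reads
\[
\dot V=-z^\top Qz-(2\theta-1)(K^*z)^\top R\,(K^*z).
\]
By \eqref{eq:Pbound}, it follows that
\begin{equation}\label{eq:decay}
V_h\le(1-C^{-1})V_0 .
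\end{equation}

Let $(z^*,v^*)$ be the optimal continuation from $(t_h,z(t_h))$, and put $\zeta=\Psi(T,t_h)z(t_h)$. This continuation costs $V_h$. By \eqref{eq:square},
\begin{equation}\label{eq:cont}
\int_{t_h}^T|v^*|^2\le CV_h,\qquad
|\hat P_T^{1/2}z^*(T^-)|^2+\frac{\sigma}{\nu^2}|\hat c^\top z^*(T^-)|^2\le V_h .
\end{equation}
The Cauchy--Schwarz inequality gives $|z^*(T^-)-\zeta|\le C\sqrt{hV_h}$. The scalar $m(t)=\pi_0(t)^\top z(t)$ satisfies
\begin{equation}\label{eq:m}
m(t_h)=\hat c^\top z^*(T^-)-\int_{t_h}^Ty_0^\top v^* .
\end{equation}
Hence $|m(t_h)|\le Ch^{r-1/2}\sqrt{V_h}$.

On $[t_h,T-h]$ we have $\dot m=-\theta km$ and $\int k\ge2L$. After that, $m$ is constant until $T$. Thus
\[
|\hat c^\top z(T^-)|\le\nu\,|m(t_h)| .
\]
Since $m$ is monotone and $|v|=|\dot m|/|y_0|$ on $[t_h,T-h]$, \eqref{eq:y0} gives
\[
|z(T^-)-\zeta|\le C\int_{t_h}^T|v|\le Ch^{1-r}|m(t_h)|\le C\sqrt{hV_h}.
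\]
Combining these estimates with \eqref{eq:square} and \eqref{eq:cont}, we obtain
\begin{equation}\label{eq:V1}
\sqrt{V_1}\le|\hat P_T^{1/2}z(T^-)|+\sqrt\sigma\,|m(t_h)|\le(1+C\sqrt h)\sqrt{V_h}.
\end{equation}
For small $h$, \eqref{eq:decay} and \eqref{eq:V1} show that $V$ decreases by a fixed factor in each period, uniformly in $\theta\ge1/2$. Lemma~\ref{lem:lin} gives (ii).

For (iii), take $\theta=1$. Then $z^*$ is part of the optimal trajectory from $z_0$. By \eqref{eq:Kexact}, $\pi^\top z^*/\omega$ is constant along that trajectory on $(0,T)$. This constant is $O(|z_0|)$, because $\omega(0)\ge C^{-1}$. Using \eqref{eq:Kexact} again, we get $|z^*|+|v^*|\le C|z_0|$ on $(0,T)$. Now \eqref{eq:cont} and \eqref{eq:m} give the better bound $|m(t_h)|\le Ch^r|z_0|$.

By the choice of $k$, $|\dot m|$ equals $2|m(t_h)|/h$ until $k$ reaches its maximum, and decreases afterwards. Hence $|v|+|z|\le C|z_0|$ on $[t_h,T)$. By \eqref{eq:V1}, the cost of the first period is at most
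\[
V_0-V_h+ChV_0\le V_0-V_1+C\sqrt h\,V_0 .
\]
Summing over the periods, and using the geometric decay of $V$, proves (iii).
\end{proof}

\section{The least gain needed for trajectory tracking}\label{sec:main}

We now allow all gains in \eqref{eq:law}. Say that $K$ has \emph{margin $\delta$} if it stabilizes at every $\theta\in[1-\delta,1+\delta]$. Put
\[
\Lambda(\nu,\delta)=1+\frac{\log(1/\nu)}{\log(1/\delta)} .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are $C\ge1$ and $\nu_1>0$ such that the following hold for all $0<\nu\le\nu_1$ and $0<\delta\le1/2$.
\begin{enumerate}
\item[(i)] Every gain with margin $\delta$ satisfies $T\|K\|_\infty\ge\|K\|_1\ge C^{-1}\Lambda(\nu,\delta)$.
\item[(ii)] Some gain with margin $\delta$ satisfies $\|K\|_\infty\le C\Lambda(\nu,\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $\kappa=\|K\|_1$. The matrix $\Phi_\theta$ is entire in $\theta$, and Gronwall's inequality gives $\|\Phi_\theta\|\le Ce^{C|\theta|\kappa}$. Put $F(\theta)=c^\top\Phi_\theta d$. By (c), $|F(0)|\ge C^{-1}$. By \eqref{eq:J},
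\[
\operatorname{tr}(J\Phi_\theta)=\operatorname{tr}(E\Phi_\theta)+F(\theta)/\nu .
\]
The trace of a Schur matrix has modulus less than $n$. Lemma~\ref{lem:lin} therefore gives, with $M=Ce^{C\kappa}$,
\[
|F|\le\nu M\ \text{ on }[1-\delta,1+\delta],\qquad |F|\le M\ \text{ on the disc }|\theta-1|\le4 .
\]

Substitute $\theta=1+\delta(\xi+\xi^{-1})/2$ on the annulus $1\le|\xi|\le4/\delta$. The inner circle maps onto the interval, and the annulus maps into the disc. The point $\theta=0$ has the preimage $\xi_0=-(1+\sqrt{1-\delta^2})/\delta$, and $1<|\xi_0|\le2/\delta$. Hadamard's three-circles theorem yields
\[
\log|F(0)|\le\log M-\frac{L\log2}{\log(4/\delta)} .
\]
Since $\log(4/\delta)\le3\log(1/\delta)$, we conclude that $\Lambda\le C(1+\kappa)$.

Finally, if $\kappa\le1$, then $\|\Phi_1-\Phi_0\|\le C\kappa$, and so $|F(0)|\le C(\nu+\kappa)$. For small $\nu$ this forces $\kappa\ge C^{-1}$. Hence $\Lambda\le C\kappa$ in all cases.
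\end{proof}

For the upper bound, we make the singular part of the period map vanish to order $N$ at $\theta=1$, using a gain of size $O(N)$. The schedule first damps one error coordinate. It then adds to that coordinate a small polynomial in $e^{-\theta}$, which we are free to choose, and amplifies the result.

\begin{proof}[Proof of (ii)]
It suffices to treat $\delta\le\delta_0$ for some constant $\delta_0>0$. Indeed, for $\delta>\delta_0$ we have $L\le\log(1/\delta_0)\Lambda$, and Proposition~\ref{prop:log} applies with identity weights and a fixed $h$.

\smallskip
\emph{Step 1: a stability criterion.}
Set $\zeta=\Psi(T,t)z$ and $b=\Psi(T,t)B$, and write $K=\tilde K\Psi(T,t)$. Then $\dot\zeta=-\theta b\tilde K\zeta$. If $S(\theta)$ is the transition matrix of this equation over $[0,T]$, then $\Phi_\theta=S(\theta)\Psi$. Let $p$ be the unit vector in the direction $\Psi^{-\top}c$, so that $\Psi$ maps $c^\perp$ onto $p^\perp$.

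We claim that there is a constant $\chi_0\in(0,1)$ such that $J\Phi_\theta$ is Schur whenever
\begin{equation}\label{eq:crit}
\|S(\theta)\|\le\chi_0,\qquad |c^\top S(\theta)y|\le\chi_0\nu|y|\quad\text{for all }y\perp p .
\end{equation}
Let $\Pi=I-cc^\top$ and $\Sigma=\Pi+cc^\top/\nu$. By \eqref{eq:J} and (a),
\[
\Sigma J\Sigma^{-1}=\Pi E\Pi+\Pi(\nu Ec+d)c^\top-e_0cc^\top,
\]
which is bounded uniformly in $\nu$. In $\Sigma\Phi_\theta\Sigma^{-1}$, the only block multiplied by $1/\nu$ is $cc^\top\Phi_\theta\Pi$. Thus \eqref{eq:crit} gives $\|\Sigma\Phi_\theta\Sigma^{-1}\|\le4\chi_0\|\Psi\|$. The claim follows for small $\chi_0$.

\smallskip
\emph{Step 2: the schedule.}
At $\nu=0$, condition (b) shows that the sets $\{t:b(t)^\top p\ne0\}$ and $\{t:b(t)^\top c\neq0\}$ are open and dense. We can therefore fix an interval $[t_1,t_2]\subset(0,T)$ and an input vector $\eta$ such that $|p^\top b\eta|$ and $|c^\top b\eta|$ are bounded away from zero on that interval, for all small $\nu$. The vector $\beta=b\eta/(p^\top b\eta)$ then satisfies
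\[
p^\top\beta=1,\qquad |c^\top\beta|\ge2\beta_0,\qquad|\beta|\le\beta_1
\]
for positive constants $\beta_0,\beta_1$.

The parameters of the schedule are an integer $N\ge1$, a number $U\ge N$, a number $\chi\in(0,1)$, and real vectors $a_0,\dots,a_{N-1}\perp p$. Put
\[
\Gamma(w)=\sum_{j<N}a_jw^j,\qquad \eps=\sum_{j<N}|a_j| .
\]
Until $\chi$ is fixed in Step 5, the constants $C$ do not depend on these parameters.

Take $\tilde K=0$ before $t_1$. On $[t_1,t_2)$, use the time $s=\lambda(t-t_1)$, where $\lambda=(2U+N)/(t_2-t_1)$, and set $\tilde K=\lambda\eta\,\psi(s)^\top/(p^\top b\eta)$. Here
\[
\psi(s)=\begin{cases}
p,&0\le s<U\quad\text{(stage 1)},\\
p+a_j,&U+N-j-1\le s<U+N-j,\ \ 0\le j<N\quad\text{(stage 2)},\\
-p,&U+N\le s<2U+N\quad\text{(stage 3)}.
\end{cases}
\]
With $m=p^\top\zeta$, the dynamics during these stages are
\begin{equation}\label{eq:fast}
\frac{dm}{ds}=-\theta\,\psi^\top\zeta,\qquad \frac{d\zeta}{ds}=\beta\,\frac{dm}{ds}.
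\end{equation}

Stage 4 occupies $[t_2,T)$. With $W(t)=\int_{t_2}^tbb^\top$, use
\[
\tilde K(t)=b(t)^\top\Big(\frac{W(T)}{1-\chi}-W(t)\Big)^{-1}.
\]
By (b), this gain is bounded uniformly in $\nu$ for fixed $\chi$. Denote the transition matrices of the four stages by $S_1,\dots,S_4$, so that $S=S_4S_3S_2S_1$.

At $\theta=1$, stage 4 has the solution $\zeta(t)=\big(I-(1-\chi)W(t)W(T)^{-1}\big)\zeta(t_2)$. Hence $S_4(1)=\chi I$. By Cauchy's estimate, there is $\varrho=\varrho(\chi)\in(0,1/2]$, independent of $\nu$, such that
\[
\|S_4(\theta)/\chi-I\|\le\frac{\beta_0}{6\beta_1}\quad\text{on }\mathcal D=\{\theta\in\mathbb C:|\theta-1|\le\varrho\}.
\]
Put $q(\theta)=S_4(\theta)^\top c/\chi$. Transposes involve no complex conjugation. On $\mathcal D$ we have $|q|\le2$, $\operatorname{Re}\theta\ge1/2$, and $|\theta|\le3/2$.

\smallskip
\emph{Step 3: estimates on $\mathcal D$.}
Stages 1 and 3 can be integrated exactly:
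\begin{equation}\label{eq:S13}
S_1=I-G_1p^\top,\qquad p^\top S_1=e^{-\theta U}p^\top,\qquad S_3=I+e^{\theta U}G_3p^\top,
\end{equation}
where
\[
G_1=\int_0^U\theta e^{-\theta s}\beta(t_1+s/\lambda)\,ds,\qquad
G_3=\int_0^U\theta e^{-\theta s}\beta(t_2-s/\lambda)\,ds .
\]
Both vectors have norm at most $3\beta_1$. By uniform continuity of $\beta$, we have $G_3\to\beta(t_2)$ as $U\to\infty$, uniformly in $\theta$, $N$, and $\nu$. For $U$ larger than a constant, it follows that
\begin{equation}\label{eq:qG}
|q^\top G_3|\ge\beta_0\quad\text{on }\mathcal D .
\end{equation}

In stage 2, let $\zeta_{\rm in}$ be the initial state, $m_{\rm in}=p^\top\zeta_{\rm in}$, and $Z=\sup|\zeta|$. We have $dm/ds=-\theta m-\theta a(s)^\top\zeta$, where the step function $a(s)$ has $L^1$ norm $\eps$. Variation of constants gives
\[
\int|m|\,ds\le2|m_{\rm in}|+3\eps Z,\qquad \int\Big|\frac{dm}{ds}\Big|\,ds\le3|m_{\rm in}|+6\eps Z .
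\]
By \eqref{eq:fast}, $\sup|\zeta-\zeta_{\rm in}|\le\beta_1(3|m_{\rm in}|+6\eps Z)$. For $\eps\le\eps_0:=1/(12\beta_1)$, we conclude that $\|S_2\|\le C$.

If $\zeta_{\rm in}=y\perp p$, the same estimate gives $\sup|\zeta-y|\le C\eps|y|$. Write $w=e^{-\theta}$, and note that $\int_j^{j+1}\theta e^{-\theta s}ds=(1-w)w^j$. Replacing $\zeta$ by $y$ in the variation of constants formula for $m$ now yields
\begin{equation}\label{eq:S2}
p^\top S_2y=-(1-w)\Gamma(w)^\top y+O(\eps^2|y|),\qquad y\perp p .
\end{equation}

\smallskip
\emph{Step 4: cancellation to order $N$.}
Define
\[
Y(\theta)=(I-pp^\top)S_2^\top S_3^\top q .
\]
Since $S_1$ is the identity on $p^\perp$,
\begin{equation}\label{eq:Y}
c^\top S(\theta)y=\chi\,q^\top S_3S_2y=\chi\,Y(\theta)^\top y,\qquad y\perp p .
\end{equation}
By \eqref{eq:S13}, $Y^\top y=q^\top S_2y+e^{\theta U}(q^\top G_3)\,p^\top S_2y$ for such $y$. Use \eqref{eq:qG}, \eqref{eq:S2}, and $|w|\le e^{-1/2}$ to write
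\begin{equation}\label{eq:FG}
Y(\theta)=e^{\theta U}(q^\top G_3)(1-w)\big(F_\Gamma(w)-\Gamma(w)\big),\qquad
|F_\Gamma|\le C_1\big(\eps^2+e^{-U/2}\big).
\end{equation}
The first identity defines $F_\Gamma$. The constant $C_1$ is independent of the parameters, and we take $C_1\ge1/\eps_0$.

The map $w\mapsto-\log w$ sends the disc $|w-e^{-1}|\le\varrho/10$ into the interior of $\mathcal D$. Thus $F_\Gamma$ is holomorphic on this disc. It depends continuously on $\Gamma$, and for real $w$ it takes real values in $p^\perp$.

Let $\mathcal T\Gamma$ be the Taylor polynomial of $F_\Gamma$ of degree $N-1$ at $e^{-1}$. The absolute values of the coefficients of $(w-e^{-1})^j$ sum to at most $2^j$. By Cauchy's estimates, the norms of the coefficients of $\mathcal T\Gamma$, in powers of $w$, sum to at most
\[
C_1X\big(\eps^2+e^{-U/2}\big),\qquad X=(20/\varrho)^N .
\]
Set $\eps_*=1/(2C_1X)\le\eps_0$. Take $U=U_1N$, where $U_1=U_1(\chi)\ge4\log(40C_1/\varrho)$ is large enough for \eqref{eq:qG}. Then $e^{-U/2}\le\eps_*^2$. Hence $\mathcal T$ maps the finite-dimensional compact convex set $\{\eps\le\eps_*\}$ continuously into itself. By Brouwer's theorem it has a fixed point, which we choose as $\Gamma$.

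By \eqref{eq:FG}, $Y$ now vanishes to order $N$ at $\theta=1$. Also $|Y|\le Ce^{3U/2}$ on $\mathcal D$. The Schwarz lemma gives
\[
|Y(\theta)|\le Ce^{3U_1N/2}\Big(\frac{|\theta-1|}{\varrho}\Big)^N\le\big(C_2|\theta-1|\big)^N,
\]
where $C_2=C_2(\chi)$ is independent of $N$ and $\nu$. Put $\delta_0=\min\{\varrho,C_2^{-2}\}$. For $\delta\le\delta_0$, choose
\[
N=\Big\lceil\frac{2L}{\log(1/\delta)}\Big\rceil\le2\Lambda .
\]
We obtain
\begin{equation}\label{eq:small}
|Y(\theta)|\le\delta^{N/2}\le\nu\qquad\text{for }|\theta-1|\le\delta .
\end{equation}

\smallskip
\emph{Step 5: contraction.}
Let $\theta\in[1-\delta,1+\delta]$ and $y\perp p$. By \eqref{eq:S13}, $S_3S_2y=S_2y+\tau G_3$ for a scalar $\tau$. Multiplying by $q^\top$ and using \eqref{eq:qG} and \eqref{eq:small} gives
\[
\beta_0|\tau|\le\nu|y|+2|S_2y| .
\]
Hence $|S_3S_2y|\le C|y|$, despite the amplification in stage 3.

For an arbitrary $\zeta$, \eqref{eq:S13} gives
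\[
S_1\zeta=y+e^{-\theta U}(p^\top\zeta)\,p,\qquad y\perp p,\quad|y|\le C|\zeta| .
\]
Since $|S_3S_2p|\le Ce^{\theta U}$, it follows that $\|S_3S_2S_1\|\le C_3$, where $C_3\ge1$ is independent of $\chi$, $N$, and $\nu$. Thus $\|S\|\le2\chi C_3$.

Now fix $\chi=\chi_0/(2C_3)$. This bound, together with \eqref{eq:Y} and \eqref{eq:small}, gives \eqref{eq:crit}. By Lemma~\ref{lem:lin}, $K$ has margin $\delta$. With $\chi$ fixed, $U_1$ and $\delta_0$ are constants. The gain is bounded in stage 4 and is $O(\lambda)=O(N)$ in stages 1--3. Hence $\|K\|_\infty\le C\Lambda$.
\end{proof}

\noindent{\bf Remark.} The theorem can be read in terms of a gain budget. For a suitable constant $C$ and any $C\le\kappa\le\log(1/\nu)$, the best margin $\delta\le1/2$ attainable with $\|K\|_\infty\le\kappa$ lies between $\nu^{C/\kappa}$ and $\nu^{1/(C\kappa)}$. For any fixed margin, part (i) shows that the order $\log(1/\nu)$ in Proposition~\ref{prop:log} is optimal, even if the cost requirement is dropped. \hfill$\Box$

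\medskip
The case $N=1$ of the construction corresponds to the idea, familiar from near-grazing dynamics \cite{Iva,KBG,DJ,YJWW}, of neutralizing the singular term at the nominal parameters. Cancelling a common amplitude error to higher order is the principle of composite pulses in magnetic resonance and quantum control. There, too, order $N$ costs a length proportional to $N$ \cite{LYC}. Those sequences are products of rotations, whereas Steps 2--5 treat a general controllable linearization under a bound on the peak gain. Complex analysis has long been used to limit the gain margins of time-invariant plants \cite{Tan}. In part (i), the complex variable is the loop gain itself.

\section{Conclusions}\label{sec:end}

Under Assumption~\ref{ass}, the Riccati equation with jumps raises the gain before a low-velocity impact by a power of $1/\nu$. The reduction anticipated in \cite{SWN} is nevertheless possible. The schedule \eqref{eq:Kh} switches the feedback off before the impact, at nearly optimal cost and with a logarithmic peak. Theorem~\ref{thm:main} shows how far any periodic gain in \eqref{eq:law} can improve on this: for a margin $\delta\le1/2$, the least gain has order $1+\log(1/\nu)/\log(1/\delta)$.

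The gains for small margins come from a fixed-point argument and rely on an exact model apart from $\theta$. We have not estimated their regions of attraction or their response to disturbances.

\end{document}
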